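# How Many Memory Accesses Does the Hashing Trick Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing maps $\mathbb R^n$ to $\mathbb R^m$ while updating one output coordinate per feature. Freksen, Kamma and Larsen (2018) determined how small $\|x\|_\infty/\|x\|_2$ must be for it to preserve the norm of $x$. Jagadeesan (2019) did the same for several coordinates per feature. Memory, however, is accessed in blocks of $B$ coordinates. We ask how many *blocks* a feature must touch.

We determine this number up to absolute constants, over all linear maps, as a function of $B$, $m$, the ratio $\|x\|_\infty/\|x\|_2$, the distortion $\varepsilon$ and the failure probability $\delta$. The lower bound requires two parameters to exceed a constant multiple of $\ln(1/\varepsilon)$. Up to logarithmic factors, one access gives the same factor $\sqrt B$ in the admissible ratio as $B$ scattered updates do, until $B$ reaches $\ln(1/\delta)$. After that, the ratio grows only as $B^{1/4}$.

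For arbitrary vectors and $B\le\varepsilon^{-2}$, we show that $O(\ln(1/\delta)/(\varepsilon\sqrt B))$ accesses suffice at the optimal dimension, with asymptotically no more non-zeros than the Kane–Nelson transform. Finally, serving $d$ block sizes with one matrix costs a factor $O(\sqrt d)$, and we exhibit a range of parameters in which this price is unavoidable.

## 1 Introduction

Random linear maps that nearly preserve Euclidean norms are a standard way to shrink data before it is stored, searched or used for learning. They go back to Johnson and Lindenstrauss [JL84]. We write $\|\cdot\|$ for the Euclidean norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a real random variable $X$.

**Lemma 1 (Distributional JL Lemma).** *Given $n$ and $\varepsilon,\delta\in(0,1/2]$, some random $m\times n$ matrix $A$ with $m=O(\varepsilon^{-2}\ln(1/\delta))$ satisfies, for each $x\ne0$,*
$$\Pr\big[\,\big|\|Ax\|^2-\|x\|^2\big|<\varepsilon\|x\|^2\,\big]\ge1-\delta.\tag{1}$$

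**Sparse Projections.** A change to one entry of $x$ adds a multiple of one column of $A$ to $Ax$, so sparse columns give cheap updates. Kane and Nelson [KN14] obtained Lemma 1 with $O(\varepsilon^{-1}\ln(1/\delta))$ non-zeros per column. Nelson and Nguyễn [NN13] proved this optimal up to a factor $\ln(1/\varepsilon)$.

**Feature Hashing.** The hashing trick of Weinberger et al. [WDL+09] puts one random sign in a random row of each column. It works for vectors whose mass is spread out. Freksen, Kamma and Larsen [FKL18] found, up to constants, the largest $\nu$ for which it satisfies (1) whenever $\|x\|_\infty\le\nu\|x\|$. Jagadeesan [J19] showed that $s$ scattered non-zeros per column multiply $\nu$ by roughly $\sqrt s$.

**Memory Accesses.** When a sketch is not in cache, the natural cost of an update is the number of cache lines or pages it touches [AV88]. In this measure, scattered non-zeros cost up to $s$ accesses, while the hashing trick fetches a whole block and uses one word of it. How much larger can $\nu$ be if the rest of the block is used too? More generally, what can a linear map achieve with $t$ accesses per feature?

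### 1.1 Main results

Let $\varepsilon,\delta\in(0,1/2]$ and let $B$ divide $m$. Split the rows into $N=m/B$ *blocks* of $B$ consecutive rows. A matrix is *$(t,B)$-local* if every column is supported on at most $t$ blocks.

For an integer $k\ge1$, a vector $x\neq0$ is *$k$-flat* if $\|x\|_\infty\le\|x\|/\sqrt k$. A distribution over matrices *preserves* $x$ if (1) holds. Let $T=T(m,B,k,\varepsilon,\delta)$ be the least $t$ such that, for every $n$, some distribution over $(t,B)$-local $m\times n$ matrices preserves every $k$-flat vector.

Our upper bound uses *blocked hashing with $t$ layers*. Let $b=\lfloor N/t\rfloor$, and arrange $tb$ of the blocks in $t$ layers of $b$ blocks. Independently for every column and layer, choose a uniform block of the layer and fill it with a fresh copy of $u/\sqrt t$, where $u$ is uniform in $\{\pm B^{-1/2}\}^B$. The case $B=1$ is a construction of [KN14], and $t=B=1$ is feature hashing.

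**Notation 1.** Assume $m\ge er/\varepsilon^2$, where $r=2\lceil\frac12\ln\frac1\delta\rceil$. Let
$$L=\ln\frac e\varepsilon,\qquad R=\max\Big\{r,B,\frac{Br}k\Big\},\qquad \ell_2=\ln\frac{\varepsilon^2m}r,\qquad \ell_1=\max\Big\{\ell_2,\ln\frac mR\Big\},$$
and let $\tau=r/\ell_1$, $\beta=r/\ell_2$ and $\kappa=\min\{k,\tau\}$. Finally, let
$$F(i,j)=\min\Big\{ij,\ \frac rB+\sqrt{\frac{jr}B}\Big\},\qquad \Phi=\kappa F\Big(\kappa,\frac\tau\kappa\Big),\qquad \Lambda=\frac{\max\{\Phi,F(1,\beta)\}}{\varepsilon k}.$$

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold whenever $m\ge Cr/\varepsilon^2$.*

*(a) If $C\Lambda\le t\le N$, then blocked hashing with $t$ layers preserves every $k$-flat vector.*

*(b) If $\min\{k,\beta\}\ge CL$, then $T>c\min\{\Lambda,r/(\varepsilon^2B)\}$.*

*Consequently, under the condition in (b),*
$$T=\Theta\Big(1+\min\Big\{\Lambda,\ \frac r{\varepsilon^2B}\Big\}\Big).$$

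The second term of the minimum is the cost of a dense matrix from Lemma 1. At the optimal dimension $m=\Theta(r/\varepsilon^2)$, the condition on $\beta$ says that $\delta$ is at most a fixed power of $\varepsilon$. If powers of $\ln(m/r)$ are ignored, then $\kappa\approx\min\{k,r\}$ and
$$\Lambda\approx\frac{r\kappa}{\varepsilon k}\Big(\frac1B+\frac1{\sqrt{\kappa B}}\Big).$$
Thus blocks save a full factor $B$ up to $B=\kappa$, and a factor $\sqrt{\kappa B}$ from there on.

For a single access, the theorem extends the formula of [FKL18]. Let $\nu_B=k^{-1/2}$ for the least $k$ with $T=1$.

**Corollary 3.** *Let $\varepsilon$ be below a small absolute constant, and let $m\ge Cr/\varepsilon^2$, $\beta\ge CL$ and $B\le r/\varepsilon$. Put $\ell=\ln(\varepsilon m/r)$ and $B_*=\min\{B,\sqrt{rB}\}$. Then*
$$\nu_B=\Theta\left(\sqrt\varepsilon\cdot\min\left\{\frac{\sqrt{\ell(\ell+B_*)}}r,\ \frac{\big(\ell_2(\ell_2+B)\big)^{1/4}}{\sqrt r}\right\}\right).$$

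Arbitrary vectors ($k=1$) fall outside the condition in (b), and for them our bounds differ by a factor $L$.

**Corollary 4.** *Let $k=1$, $B\le\varepsilon^{-2}$ and $Cr/\varepsilon^2\le m\le2Cr/\varepsilon^2$. Then $T=O(r/(\varepsilon\sqrt B))$. If $\delta\le\varepsilon^{C'}$ for a large constant $C'$, then also $T=\Omega(r/(\varepsilon L\sqrt B))$.*

**Memory Hierarchies.** A machine has several block sizes, and the designer of a sketch may not know them [FLPR99]. Let $\mathcal B$ be a set of powers of two whose largest element $B_{\max}\le\varepsilon^{-2}$ divides $m$. Call positive integers $(t_B)_{B\in\mathcal B}$ *achievable* if, for every $n$, a single distribution preserves all $k$-flat vectors and is $(t_B,B)$-local for all $B\in\mathcal B$. Define
$$\mathcal E=\sum_{B\in\mathcal B}\frac1{Bt_B^2},\qquad \chi=\min\Big\{k,\ 1+\frac r{\ln(1/(\varepsilon^2B_{\max}))}\Big\},$$
with $\chi=k$ if the logarithm vanishes.

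**Theorem 5.** *There are absolute constants $C,c>0$ such that the following hold whenever $m\ge Cr/\varepsilon^2$.*

*(a) If $\mathcal E\le c\,(\varepsilon k/(\chi r))^2$, then $(t_B)$ is achievable.*

*(b) If $(t_B)$ is achievable, $k\ge\sqrt r$ and $r\ge CL$, then $\mathcal E\le C\,\frac{\varepsilon^2m}{r}\,(\varepsilon k/r)^2$.*

For $k=1$ and $\mathcal B=\{1,B\}$, part (a) fits $O(r/\varepsilon)$ non-zeros per column into $O(r/(\varepsilon\sqrt B))$ blocks. Taking all powers of two up to $\varepsilon^{-2}$ gives one transform with $O(r\sqrt L/(\varepsilon\sqrt B))$ accesses for all these $B$ simultaneously.

The two parts match when $m=\Theta(r/\varepsilon^2)$, $\delta$ is a large fixed power of $\varepsilon$, $\sqrt r\le k\le\varepsilon^{-1/2}$ and $B_{\max}\le1/\varepsilon$, because then $\chi=O(1)$. In that range, a single block size needs $\Theta(r/(\varepsilon k\sqrt B))$ accesses, and the least overhead with which $d$ sizes can all be served is $\Theta(\sqrt d)$. In particular, no linear map is optimal for every block size.

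**Proof Technique.** Informally, if about $i$ features meet in each of $j$ blocks, they can distort the norm by $iF(i,j)/(kt)$. The two terms of $\Lambda$ come from one cluster of $\kappa$ features sharing $\tau/\kappa$ blocks, and from $\beta$ separate colliding pairs. Our first technical lemma is used to show that blocked hashing has no worse way to fail.

**Lemma 6.** *Let $A$ be blocked hashing with $t\le N$ layers, let $x$ be a $k$-flat unit vector, and let $X=\|Ax\|^2-1$. With $y_i=kt/\min\{i,k\}$,*
$$\|X\|_r=O\left(\sup_{i,j}\ \frac{F(i,j)}{y_i}\left[\frac Nr\Big(\frac{y_i}N\Big)^{2i}\right]^{j/r}\right).\tag{2}$$
*The supremum is over integers $i\ge1$ and reals $1\le j\le2N$ with $2ij\le r$.*

*Suppose instead that $u$ is any random unit vector whose coordinates carry independent uniform signs, and that $\|\langle u,u'\rangle\|_p\le5p/\sqrt B$ for an independent copy $u'$ and all even $p$. Then (2) holds with $r/\sqrt B$ in place of $F(i,j)$.*

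The next two lemmas show that every local map suffers from both kinds of collision. Let $\rho=\eta r/30$, where $\eta$ is the absolute constant of Theorem 9 below.

**Lemma 7.** *Let $T\le t\le N$ and $\rho\ge L$. Let $1\le i\le\min\{k,\rho\}$ and $1\le j\le t$ be integers with $\frac ik(eN/t)^j\le e^{\rho/i}$. If $jB\le\rho$ or $i^2\ge L$, then $\varepsilon kt=\Omega(iF(i,j))$.*

**Lemma 8.** *Let $T\le t\le N$, and let $\beta/L$ exceed a large absolute constant. If $k^2\ge\beta$ and $\beta N\le e^{3\ell_2}(kt)^2$, then $\varepsilon kt=\Omega(F(1,\beta))$.*

**Previous Results.** For $B=1$, our formula agrees with the tradeoffs that [FKL18, J19] proved for their specific distributions. Our contribution is the dependence on $B$. Sparsity bounds alone determine $T$ only to within a factor $B$. The Kane–Nelson matrix touches $\Theta(\min\{r/\varepsilon,r/(\varepsilon^2B)\})$ blocks per column, so it gains nothing until $B$ exceeds $1/\varepsilon$. At that point Corollary 4 is better by a factor $\varepsilon^{-1/2}$.

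**Key Tool: From Tails to Moments.** The lower bounds in [FKL18, J19] rely on the Paley–Zygmund inequality, which needs upper bounds on higher moments. An arbitrary map offers no such bounds. We show instead that (1) itself forces certain moments to be small.

Call a finitely valued random vector $v$ *admissible* if it is symmetric, $\|v\|^2\le4k$, $\mathbb E\|v\|^2\ge1/4$, and
$$\Pr[\,|\langle Y,Y'\rangle|\ge\varepsilon k\,]\le8\delta,$$
where $Y,Y'$ are independent and each is a sum of $k$ independent copies of $v$.

**Theorem 9.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $v$ be admissible. Let $\mathcal F$ be an event of probability $\pi$, determined by $v$ up to sign and by an independent coin. Let $J,g\ge1$ be integers with $\Pr[\mathrm{Bin}(k,\pi)\ge Jg]\ge e^{-\eta r}$, and put $\lambda=L+\ln(Jg)$. Let $G,G'$ be independent, each a sum of $g$ independent copies of $v$ conditioned on $\mathcal F$.*

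*(i) If $p\ge1$ and $p(J^2+\lambda)\le\eta r$, then $\|\langle G,G'\rangle\|_p<2\varepsilon k/J^2$.*

*(ii) If $P$ is an orthogonal projection of rank $D\ge1$ and $JD+\lambda\le\eta r$, then $\mathbb E\|PG\|^2<16\varepsilon k/J^2$.*

### 1.2 Related Work

Confining the probes of a key to one cache line is the idea behind blocked Bloom filters [PSS07]. Locality in sketching has been studied through block-diagonal matrices [SDR20] and, recently, through the GPU-oriented construction of Dwaraknath, Kim and Pilanci [DKP26]. Their guarantees depend on how the input is spread over a partition of its coordinates. Desai, Chou and Shrivastava [DCS22] obtain locality by hashing runs of consecutive input coordinates together. We know of no earlier work that determines the optimal number of blocks per column.

Several of our steps have precedents. The use of Latała's inequality to combine independent rows follows [J19]. Finding many columns that share heavy coordinates, and then exploiting positive semidefiniteness, is the method of [NN13]. Høgsgaard et al. [HKL+23] extended it by summing such columns and using a net. Part (ii) of Theorem 9 and the choice of blocks in Lemma 7 develop these ideas. Controlling the distortion through intersections of column supports follows [KN14], and the recursion in Section 5 is of the kind used for percolation on trees [Ly92].

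## 2 From Tails to Moments

In this section we prove Theorem 9. We first show where admissible vectors come from.

**Lemma 10.** *Let $\delta\le1/8$ and $n\ge2k^2/\delta$. If a distribution over a family of $m\times n$ matrices preserves every $k$-flat vector, then there is an admissible $v$ whose values are, up to sign, columns of one matrix of the family.*

*Proof.* Let $x$ be a sum of $2k$ independent uniform elements of $\{\pm e_1,\dots,\pm e_n\}$. With probability at least $1-\delta$ their indices are distinct, and then $x$ is $k$-flat with $\|x\|^2=2k$. By averaging, some fixed matrix has the following property. If $v$ is a uniform column with a random sign, and $S$ is a sum of $2k$ independent copies of $v$, then $\Pr[|\|S\|^2-2k|\ge2\varepsilon k]\le2\delta$.

Lévy's inequality [LT91, Proposition 2.3] states that $\Pr[\max_l\|v_l\|>a]\le2\Pr[\|\sum_lv_l\|>a]$ for independent symmetric vectors. Hence all $2k$ summands have norm at most $2\sqrt k$ with probability at least $1-4\delta\ge1/2$. Condition $v$ on $\|v\|\le2\sqrt k$. The failure probability for $S$ is now at most $4\delta$.

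It follows that $2k\,\mathbb E\|v\|^2=\mathbb E\|S\|^2\ge(1-4\delta)(1-\varepsilon)2k\ge k/2$. Finally, $4\langle Y,Y'\rangle=\|Y+Y'\|^2-\|Y-Y'\|^2$, and both $Y\pm Y'$ are distributed as $S$. ∎

**Claim 11.** *If $\xi\ge0$, $p\ge1$ and $\|\xi\|_p\ge a>0$, then $\Pr[\xi\ge4^sa/2]\ge8^{-p(s+1)}$ for some integer $s\ge0$.*

*Proof.* Otherwise $\mathbb E\xi^p<(a/2)^p+\sum_{s\ge0}(4^{s+1}a/2)^p\,8^{-p(s+1)}\le2(a/2)^p\le a^p$. ∎

*Proof of Theorem 9.* For $1\le I\le J$, let $W=G_1+\dots+G_I$ and $W'=G_1'+\dots+G_I'$ be sums of independent copies of $G$. We first show that
$$\Pr[\langle W,W'\rangle\ge\varepsilon k]\le32\,\delta\,e^{2\eta r}.\tag{3}$$

Reveal which summands of $Y$ and $Y'$ satisfy $\mathcal F$. With probability at least $e^{-2\eta r}$, at least $Ig$ do on each side. Given such an outcome, collect the first $Ig$ of them on each side and write $Y=W+V$ and $Y'=W'+V'$. The four vectors are conditionally independent and symmetric. So each of the four products $\langle W\pm V,W'\pm V'\rangle$ has the conditional distribution of $\langle Y,Y'\rangle$. Their average is $\langle W,W'\rangle$, and (3) follows from admissibility.

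We will show that if (i) or (ii) fails, then for some $I$ the left side of (3) is at least $e^{-O(\eta r)}$. Both hypotheses imply $\eta r\ge1$, and $\delta\le e^{2-r}$. This contradicts (3) once $\eta$ is small enough. Throughout, $\|G\|^2\le M:=4kg^2$.

*Part (i).* Suppose $\|\langle G,G'\rangle\|_p\ge a:=2\varepsilon k/J^2$. By Claim 11 and symmetry, for some $s$ the event $\langle G,G'\rangle\ge4^sa/2$ has probability $\alpha\ge16^{-p(s+1)}$. Necessarily $4^s\le2M/a\le e^{2\lambda}$, so $s+1\le3\lambda$.

Take $I=\lceil J2^{-s}\rceil$. We use Jensen's inequality twice, as in the count of complete bipartite subgraphs in [KST54]. Conditioning on $G'$ shows that the event holds for all pairs $(G_l,G')$, $l\le I$, with probability at least $\alpha^I$. Conditioning on $G_1,\dots,G_I$ then shows that it holds for all $I^2$ pairs $(G_l,G'_{l'})$ with probability at least $\alpha^{I^2}$. In that case $\langle W,W'\rangle\ge I^24^sa/2\ge\varepsilon k$. Since $(s+1)I^2\le2J^2+2(s+1)$, we have $\alpha^{I^2}\ge e^{-O(p(J^2+\lambda))}$, as required.

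*Part (ii).* Suppose $\mathbb E\|PG\|^2\ge a:=16\varepsilon k/J^2$. Claim 11 gives an $s$ with $\Pr[\|PG\|^2\ge4^sa/2]\ge8^{-(s+1)}$, and again $s+1\le3\lambda$. The unit sphere of the range of $P$ has a $1$-net of size at most $3^D$. Unit vectors at distance at most $1$ have inner product at least $1/2$. So some unit vector $z$ satisfies
$$\Pr\big[\langle G,z\rangle\ge2^s\sqrt{a/8}\,\big]\ge3^{-D}8^{-(s+1)}.$$

Take $I=\lceil J2^{-s}\rceil$, and condition all $2I$ copies of $G$ on this event. As $I(s+1)\le J+s+1$, the conditioning has probability at least $e^{-O(JD+\lambda)}$. The vectors $W,W'$ remain independent and identically distributed, so
$$\mathbb E\langle W,W'\rangle=\|\mathbb EW\|^2\ge I^24^sa/8\ge2\varepsilon k.$$
Since $\langle W,W'\rangle\le J^2M$, the conditional probability that $\langle W,W'\rangle\ge\varepsilon k$ is at least $\varepsilon k/(J^2M)\ge e^{-2\lambda}$. ∎

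## 3 Bounding $T(m,B,k,\varepsilon,\delta)$

Here we derive Theorem 2 and its corollaries from Lemmas 6–8, which are proved in Section 4. Implied constants in the proof of Theorem 2 do not depend on $C$, $c$ or the constant $K$ below. Both parts use the following estimate.

**Claim 12.** $F(\kappa,\tau/\kappa)\ge\sqrt{rR}/(B\ell_1)$ *and* $\Phi\ge r\sqrt{r/R}\,/\ell_1^2$.

*Proof.* Since $R\le Br$, we have $\tau\ge\sqrt{rR}/(B\ell_1)$. Since $\tau/\kappa\ge\max\{1,r/k\}/\ell_1$, we also have $r+\sqrt{rB\tau/\kappa}\ge\sqrt{rR}/\ell_1$. This proves the first bound. The second follows because $\kappa\ge\min\{k,r\}/\ell_1\ge Br/(R\ell_1)$. ∎

*Proof of Theorem 2(a).* Let $K\ge1$ be a large constant and let $C\ge36K^4$. We show that every term in (2) is $O(\varepsilon/K)$. Then $\|X\|_r\le\varepsilon/e$, and Markov's inequality gives $\Pr[|X|\ge\varepsilon]\le e^{-r}\le\delta$.

Fix $i,j$, and write
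$$F=F(i,j),\qquad \bar\imath=\min\{i,k\},\qquad y_*=\frac{KF}\varepsilon,\qquad \mu=\left[\frac Nr\Big(\frac{y_*}N\Big)^{2i}\right]^{j/r}.$$
As $2ij\le r$, the term in (2) is non-increasing in $y_i$, while its bracket is increasing in $y_i$. Treating $y_i\ge y_*$ and $y_i<y_*$ separately, we see that the term is at most
$$\frac\varepsilon K\cdot\mu\cdot\max\Big\{1,\ \frac{K\bar\imath F}{\varepsilon kt}\Big\}.\tag{4}$$

From $(BF)^2\le2r(r+jB)$, $j\le r$ and $e^{\ell_2/2}\ge6K^2$ we get
$$\Big(\frac{y_*}N\Big)^2\le e^{-\ell_2/2}\,\frac{r+jB}{3m},\qquad \frac Nr\Big(\frac{y_*}N\Big)^2\le e^{-\ell_2/2}.$$
Since $r+jB\le3m$, this yields
$$\mu\le\left[e^{-i\ell_2/2}\Big(\frac{r+jB}{3m}\Big)^{i-1}\right]^{j/r}\le1.\tag{5}$$
As $t\ge K\Lambda$, it remains to prove that $\mu\bar\imath F=O(\max\{\Phi,F(1,\beta)\})$.

Suppose first that $i=1$. Then $\mu\le e^{-j/(2\beta)}$ and $F\le\max\{1,j/\beta\}F(1,\beta)$, which suffices.

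Suppose next that $i\ge2$, and that either $\ell_1=\ell_2$ or $r+jB\le3me^{-\ell_1/2}$. Then (5) gives $\mu\le e^{-ij/(4\tau)}$. With $\theta=\max\{1,ij/\tau\}$ we have $ij\le\theta\tau$, $\bar\imath\le\theta\kappa$ and $\bar\imath\sqrt j\le\theta\sqrt{\kappa\tau}$. Hence $\bar\imath F\le\theta^2\Phi$, and $\mu\theta^2=O(1)$.

In the remaining case $m=Re^{\ell_1}$ and $jB\ge Re^{\ell_1/2}\ge r$. Thus $F\le2\sqrt{jr/B}$. Using $\bar\imath\le r/(2j)$ and Claim 12,
$$\bar\imath F\le r\sqrt{\frac r{jB}}\le e^{-\ell_1/4}\,r\sqrt{\frac rR}\le\ell_1^2e^{-\ell_1/4}\,\Phi=O(\Phi).\qquad∎$$

*Proof of Theorem 2(b).* Let $\Gamma=\min\{\Lambda,r/(\varepsilon^2B)\}$ and suppose that $T\le c\Gamma$. Put $t=\lfloor c\Gamma\rfloor$, so that $T\le t\le N$ and $t\ge c\Gamma/2$. We prove that $t=\Omega(\Gamma)$, which is a contradiction for small $c$. We choose $C$ after $c$, and in particular $C\ge4/c^2$.

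We start with two inequalities:
$$\frac{eN\kappa}{kt}\le e^{3\ell_1},\qquad\text{and}\qquad\frac{\beta N}{(kt)^2}\le e^{3\ell_2}\quad\text{if }k^2\ge\beta.\tag{6}$$
If $\Gamma=r/(\varepsilon^2B)$, both follow from $N/t\le2e^{\ell_2}/c$. If $\Gamma=\Lambda$, then Claim 12 and the bound $F(1,\beta)^2\ge\beta r/(B\ell_2)$ give
$$\frac{N\kappa}{kt}\le\frac{2\varepsilon m\ell_1}{c\sqrt{rR}}\le\frac{2\ell_1e^{\ell_1}}c,\qquad\frac{\beta N}{(kt)^2}\le\frac{4\ell_2e^{\ell_2}}{c^2},$$
and (6) follows again.

Let $\tau'=\rho/(3\ell_1)=\Theta(\tau)$. When $\tau'\ge1$, define
$$i=\min\{k,\lfloor\tau'\rfloor\},\qquad j_0=\lfloor\tau'/i\rfloor,\qquad j=\min\{t,j_0\}.$$
Either $i=k$ or $j_0=1$. So by (6),
$$\frac ik\Big(\frac{eN}t\Big)^j=\Big(\frac{eNi}{kt}\Big)^j\le e^{3\ell_1j}\le e^{\rho/i}.$$
Also $i\le\rho$, and $\rho\ge L$ because $r\ge\beta\ge CL$. Thus Lemma 7 applies as soon as $jB\le\rho$ or $i^2\ge L$.

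Suppose it applies and $j<j_0$. Then $i=k$ and $j=t$, so $\varepsilon t=\Omega(\min\{kt,\sqrt{tr/B}\})$. As $k\ge C$, this forces $t=\Omega(r/(\varepsilon^2B))$, and we are done. We may therefore assume that $j=j_0$ whenever the lemma applies. Then $i=\Theta(\kappa)$ and $j=\Theta(\tau/\kappa)$, so the lemma gives
$$\varepsilon kt=\Omega(\Phi).\tag{7}$$

*Case 1: $\kappa\tau\ge\beta/9$.* Here $\tau^2\ge CL/9$ and $k\ge CL$, so $\tau'\ge1$ and $i^2\ge L$. Hence (7) holds. Moreover,
$$\Phi\ge\min\{\kappa\tau,\sqrt{\kappa\tau r/B}\}\qquad\text{and}\qquad F(1,\beta)\le2\min\{\beta,\sqrt{\beta r/B}\},$$
so $F(1,\beta)=O(\Phi)$. Thus $t=\Omega(\Lambda)$.

*Case 2: $\kappa\tau<\beta/9$.* Since $\ell_1\le\ln(m/r)\le3L\ell_2$, we have $\tau\ge\beta/(3L)$. Therefore $k\tau\ge\beta/3$, which forces $\kappa=\tau$. Now $\beta/(3L)\le\tau<\sqrt\beta/3$, so $\sqrt\beta<L\le k$. By (6) and Lemma 8, $\varepsilon kt=\Omega(F(1,\beta))$.

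If $\tau'\ge1$ and $B\le\rho$, then $j=1$ and (7) holds as well. Otherwise $\min\{\tau,r/B\}=O(1)$, and so
$$\Phi=\tau\min\Big\{\tau,\frac rB+\sqrt{\frac rB}\Big\}=O\Big(\sqrt\beta\,\min\Big\{1,\sqrt{\frac rB}\Big\}\Big)=O(F(1,\beta)).$$
In both cases $t=\Omega(\Lambda)$. ∎

*Proof of Corollary 3.* Let
$$k_*=\frac1\varepsilon\max\Big\{\frac{r^2}{\ell(\ell+B_*)},\ \frac r{\sqrt{\ell_2(\ell_2+B)}}\Big\}.$$
For $k\ge2r/\ell$ we have $r\le R\le r\ell/\varepsilon$, and hence $\ell/2\le\ell_1\le2\ell$. For such $k$, therefore, $\kappa=\tau=\Theta(r/\ell)$ and $\Lambda=\Theta(k_*/k)$.

The hypotheses give $\ell\le r$ and $B_*\le r/\sqrt\varepsilon$, so $k_*\ge r/(2\ell\sqrt\varepsilon)$. By Theorem 2(a), $T=1$ once $k$ is a large constant times $k_*$. Conversely, let $k=\lfloor c'k_*\rfloor$ for a small constant $c'$. If $\varepsilon$ is small enough, then $k\ge\max\{2r/\ell,CL\}$, and both $\Lambda$ and $r/(\varepsilon^2B)$ are at least $1/c$. Theorem 2(b) gives $T>1$. ∎

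*Proof of Corollary 4.* For $k=1$, both $\Phi$ and $F(1,\beta)$ are at most $2r/\sqrt B$, which gives the upper bound. For the lower bound, note that $T$ is non-increasing in $k$. Apply Theorem 2(b) with $k=\lceil CL\rceil$, using $\beta=\Theta(r)$ and $F(1,\beta)=\Omega(r/\sqrt B)$. ∎

## 4 Bounding the Moments

Both directions use the following identity. If $G,G'$ are independent and identically distributed, then
$$\mathbb E\langle G,G'\rangle^p=\|\mathbb E\,G^{\otimes p}\|^2.\tag{8}$$

### 4.1 Upper Bounding $\|X\|_r$

*Proof of Lemma 6.* By symmetry we may assume that $x$ has non-negative entries.

**Reduction to one block.** The columns of $A$ are independent, centered unit vectors. Thus $X=4\,\mathbb E_I\langle Ax_I,Ax_{I^c}\rangle$, where $I$ is a uniform subset of $[n]$ and $x_I$ is the restriction of $x$ to $I$. Let $A'$ be an independent copy of $A$. For fixed $I$, the inner product is distributed as $\langle Ax_I,A'x_{I^c}\rangle$, which is a conditional expectation of $\langle Ax,A'x\rangle$. Hence $\|X\|_r\le4\|\langle Ax,A'x\rangle\|_r$.

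Expand $\langle Ax,A'x\rangle^r$ and average over the copies of $u$. The result is a polynomial, with non-negative coefficients, in the indicators that a given column chose a given block. The expectation of each monomial is either zero or the same as for independent indicators of mean $1/b$. Therefore
$$\|X\|_r\le\frac4t\,\|Z_1+\dots+Z_{tb}\|_r,$$
where the $Z_s$ are independent copies of $Z=\langle V,V'\rangle$. Here $V,V'$ are independent copies of $\sum_l\zeta_lx_lu_l$, with independent Bernoulli variables $\zeta_l$ of mean $1/b$ and independent copies $u_l$ of $u$.

Latała [La97, Corollary 2] proved that, for $r\ge2$, a sum of $h$ independent copies of a symmetric variable $Z$ satisfies
$$\|Z_1+\dots+Z_h\|_r=\Theta\Big(\sup\Big\{\frac rp\Big(\frac hr\Big)^{1/p}\|Z\|_p:\ \max\{2,r/h\}\le p\le r\Big\}\Big).$$
The logarithm of $(h/r)^{1/p}\|Z\|_p$ is convex in $1/p$. So, losing a factor $2$, we can replace any $p$ by one of its neighbouring even integers. It thus suffices to bound $\|Z\|_p$ for even $p=2q$ with $\max\{2,r/(2N)\}\le p\le r$.

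**Moments of one block.** For $\alpha\in\mathbb Z_{\ge0}^n$ with sum $q$, let $i(\alpha)$ be the size of its support. Let $U_\alpha$ be the sum of $\mathbb E[u_{l_1}\otimes\dots\otimes u_{l_p}]$ over all sequences in which each $l$ occurs $2\alpha_l$ times. Sequences with an odd multiplicity contribute nothing to $\mathbb EV^{\otimes p}$, so by (8),
$$\|Z\|_p^q=\|\mathbb EV^{\otimes p}\|\le\sum_\alpha b^{-i(\alpha)}x^{2\alpha}\|U_\alpha\|.\tag{9}$$
We claim that $\|U_\alpha\|\le\binom q\alpha\gamma_{i}^q$ for $i=i(\alpha)$. Here $\gamma_i=\min\{4i,\ p/B+\sqrt{p/B}\}$ in the first setting of the lemma, and $\gamma_i=20p/\sqrt B$ in the second.

The number of summands in $U_\alpha$ is $\binom{2q}{2\alpha}\le4^q\binom q\alpha^2$. By (8), each has norm
$$\prod_{l:\,\alpha_l>0}\|\langle u,u'\rangle\|_{2\alpha_l}^{\alpha_l}\le1.$$
Since $\binom q\alpha\le i^q$, this gives the bound with $4i$. In the second setting the product is at most $\prod_l(10\alpha_l/\sqrt B)^{\alpha_l}$. Since $\binom q\alpha\prod_l\alpha_l^{\alpha_l}\le q^q$, this gives the bound with $20p/\sqrt B$.

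For the last bound, let $u$ be uniform in $\{\pm B^{-1/2}\}^B$. The entries of $U_\alpha$ are non-negative, and they can only increase if the $u_l$ are replaced by independent copies $g_l$ of $g\sim\mathcal N(0,I_B/B)$. For every $a\in\mathbb R^n$, the vector $\sum_la_lg_l$ is distributed as $\|a\|g$. Comparing coefficients of $a^{2\alpha}$ shows that the Gaussian version of $U_\alpha$ equals $\binom q\alpha\mathbb Eg^{\otimes p}$. Finally,
$$\|\mathbb Eg^{\otimes p}\|^2=\frac{(p-1)!!\;B(B+2)\cdots(B+p-2)}{B^p}\le\Big(\frac pB+\sqrt{\frac pB}\Big)^p.$$
This proves the claim.

The sum $\sum_{i(\alpha)=i}\binom q\alpha x^{2\alpha}$ is the probability that $q$ independent samples from the distribution $(x_l^2)_l$ take exactly $i$ distinct values. There are at most $i^q/i!\le e^ii^{q-i}$ partitions of $[q]$ into $i$ classes. By flatness, the samples are constant on the classes of a given partition with probability at most $k^{i-q}$. The sum is also at most $1$, so it is at most $e^i(\bar\imath/k)^{q-i}$, where $\bar\imath=\min\{i,k\}$. Substituting in (9) gives
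$$\|Z\|_p=O\Big(\max_{1\le i\le q}\ \gamma_i\,\frac{\bar\imath}k\Big(\frac k{b\bar\imath}\Big)^{2i/p}\Big).$$

Insert this in Latała's bound with $h=tb\in[N/2,N]$, and set $j=r/p$. We have $j\gamma_i\le4F(i,j)$ in the first setting and $j\gamma_i=20r/\sqrt B$ in the second. This gives (2). ∎

### 4.2 Lower Bounding the Moments of an Arbitrary Map

We need a version of the Welch–Sidelnikov inequality [W74, S74].

**Claim 13.** *Let $G,G'$ be bounded, independent and identically distributed, and let $p$ be even. Let $P_1,P_2,\dots$ be orthogonal projections of rank $D$ with mutually orthogonal ranges. Then*
$$\mathbb E\langle G,G'\rangle^p\ge\Big(\frac p{2e(p+D)}\Big)^{p/2}\sum_s\big(\mathbb E\|P_sG\|^p\big)^2.$$

*Proof.* Let $\theta_s$ be uniform on the unit sphere of the range of $P_s$. The tensors $\mathbb E\theta_s^{\otimes p}$ are mutually orthogonal, and each has squared norm
$$\omega=\frac{(p-1)!!}{D(D+2)\cdots(D+p-2)}\ge\Big(\frac p{2e(p+D)}\Big)^{p/2}.$$
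Their inner products with $\mathbb EG^{\otimes p}$ are $\omega\,\mathbb E\|P_sG\|^p$. Apply Bessel's inequality and (8). ∎

In the next two proofs, $v$ is an admissible vector supported on at most $t$ blocks. It exists by Lemma 10, since the hypotheses of either lemma imply $\delta\le1/8$.

*Proof of Lemma 7.* For each value of $v$, fix a set $Q(v)=Q(-v)$ of exactly $t$ blocks that covers its support. For a set $S$ of $j$ blocks, let $P_S$ be the projection on their coordinates. Put
$$\pi_0=\binom tj\Big/\binom Nj\ge\Big(\frac t{eN}\Big)^j.$$
Let $\mathcal F_S$ be the event that $S\subseteq Q(v)$ or that an independent coin of bias $\pi_0$ shows heads.

Averaged over $S$, the probability of $\mathcal F_S$ is at most $2\pi_0$, while $\mathbb E[\|P_Sv\|^2\mathbf 1_{\mathcal F_S}]$ is at least $\pi_0j/(4t)$. So some $S$ has $\mathbb E[\|P_Sv\|^2\mid\mathcal F_S]\ge j/(8t)$. Fix this $S$. The coin guarantees that $\pi=\Pr[\mathcal F_S]\ge\pi_0$.

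Form $i$ disjoint groups of $\lfloor k/i\rfloor$ trials, and require a success in each. This shows that
$$\Pr[\mathrm{Bin}(k,\pi)\ge i]\ge\big(\tfrac14\min\{1,k\pi/i\}\big)^i\ge4^{-i}e^{-\rho}\ge e^{-\eta r}.$$
We may therefore use Theorem 9 with any $J\le i$ and $g=\lfloor i/J\rfloor$. Then $\lambda\le L+\ln i$ and $\mathbb E\|P_SG\|^2\ge gj/(8t)$. The rank of $P_S$ is $D=jB$.

If $D\le\rho$, take $J=\min\{i,\lfloor\rho/D\rfloor\}$. Then $JD+\lambda\le3\rho$, and part (ii) gives
$$\varepsilon kt=\Omega(J^2gj)=\Omega\big(i\min\{ij,r/B\}\big).$$
This is $\Omega(iF(i,j))$ because $jB\le r$.

If $D>\rho$, then $i^2\ge L$. Take $J=\min\{i,\lceil\sqrt\rho\,\rceil\}$ and $p=2\lceil\rho/J^2\rceil$. We have $\max\{L,i\}\le J^2\le4\rho$, so $\lambda\le2J^2$ and $p(J^2+\lambda)\le30\rho=\eta r$. Also $p\le4D$. Part (i) and Claim 13 give
$$\frac{2\varepsilon k}{J^2}>\|\langle G,G'\rangle\|_p=\Omega\Big(\sqrt{\frac pD}\;\mathbb E\|P_SG\|^2\Big)=\Omega\Big(\frac1J\sqrt{\frac rD}\cdot\frac{gj}t\Big).$$
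Hence $\varepsilon kt=\Omega(i\sqrt{jr/B})$. This is $\Omega(iF(i,j))$ because $r=O(jB)$. ∎

*Proof of Lemma 8.* As $F(1,\beta)\le\beta$, we may assume $k\le\beta/\varepsilon$. Apply Theorem 9 with $\pi=1$ and
$$p=2\lceil\ell_2\rceil,\qquad J=\lfloor\sqrt{\eta\beta/8}\rfloor,\qquad g=\lfloor k/J\rfloor\ge k/\sqrt\beta.$$
Since $\beta/L$ is large, $\lambda\le2L+\ln\beta\le\eta\beta/8$, and so $p(J^2+\lambda)\le\eta r$.

For independent symmetric real variables and even $p$, we have $\mathbb E(\sum_l\xi_l)^p\ge\sum_l\mathbb E\xi_l^p$. Using this once on each side of the inner product gives
$$\mathbb E\langle G,G'\rangle^p\ge g^2\,\mathbb E\langle v,v'\rangle^p.\tag{10}$$

Let $P_s$ project on the $s$th block. Since $v$ meets at most $t$ blocks, $\sum_s\mathbb E\|P_sv\|^p\ge t^{1-p/2}\,\mathbb E\|v\|^p\ge t(4t)^{-p/2}$. By (10), Claim 13 and the Cauchy–Schwarz inequality,
$$\|\langle G,G'\rangle\|_p=\Omega\Big(\frac1t\sqrt{\frac p{p+B}}\,\Big(\frac{g^2t^2}N\Big)^{1/p}\Big).$$
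The last factor is $\Omega(1)$, because $g^2t^2/N\ge e^{-3\ell_2}$. Part (i) of Theorem 9 now yields
$$\varepsilon kt=\Omega\Big(\beta\sqrt{\frac{\ell_2}{\ell_2+B}}\Big)=\Omega\big(\min\{\beta,\sqrt{\beta r/B}\}\big)=\Omega(F(1,\beta)).\qquad∎$$

## 5 Several Block Sizes

In this section we prove Theorem 5. The construction fills each chosen block with a vector supported on a random Cantor set.

Let $s_0,\dots,s_H$ satisfy $s_H=1$ and $s_{l-1}/s_l\in\{1,2\}$. View $2^H$ coordinates as the leaves of a complete binary tree, and keep the root. A kept node at height $l\ge1$ keeps both children if $s_{l-1}=2s_l$. Otherwise it keeps one child, chosen uniformly and independently. Let $u$ have independent entries $\pm s_0^{-1/2}$ on the kept leaves and zeros elsewhere. It is a unit vector that meets exactly $s_l$ blocks of size $2^l$.

**Lemma 14.** *For even $p$, we have $\|\langle u,u'\rangle\|_p\le p\,\big(3\sum_{l=0}^H2^{-l}s_l^{-2}\big)^{1/2}$.*

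*Proof.* Put $w_l=s_0^2\,2^{-l}s_l^{-2}$ and $\Sigma=\sum_lw_l\ge w_0=1$. Let $I_l$ count the common leaves below a node of height $l$ that is kept by both $u$ and $u'$. Define $z_l$ by $1+z_l=\mathbb E(1+1/\Sigma)^{I_l}$, so that $z_0=1/\Sigma$.

If $s_{l-1}=s_l$, then $z_l=z_{l-1}/2$ and $w_l=w_{l-1}/2$. Otherwise $z_l=2z_{l-1}+z_{l-1}^2$ and $w_l=2w_{l-1}$, and in this case $1/z_l\ge1/(2z_{l-1})-1/4$. Either way,
$$\frac{w_l}{z_l}\ge\frac{w_{l-1}}{z_{l-1}}-\frac{w_l}4.$$
Summing gives $w_H/z_H\ge3\Sigma/4$, so $z_H\le4/3$.

Since $e^{1/(2\Sigma)}\le1+1/\Sigma$, we get $\mathbb Ee^{I_H/(2\Sigma)}\le3$. With $q=p/2$, it follows that $\mathbb EI_H^q\le3\,q!\,(2\Sigma)^q\le(3p\Sigma)^q$. Given the supports, $s_0\langle u,u'\rangle$ is a sum of $I_H$ independent signs. Khintchine's inequality gives $\mathbb E\langle u,u'\rangle^p\le s_0^{-p}p^q\,\mathbb EI_H^q$, and the lemma follows. ∎

*Proof of Theorem 5(a).* Let $K$ be a large constant and $c=1/(8K^2)$. Round every $t_B$ down to a power of two. After rounding,
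$$\mathcal E\le E:=\min\{2,\ 4c(\varepsilon k/(\chi r))^2\}.$$
Let $B_0=2^H$ be the largest power of two not exceeding $\min\{B_{\max},2/E\}$. Let $t$ be the largest power of two with $t^2B_0E\le2$. Then $t^2B_0E>1/2$, so
$$t\ge\frac{K\chi r}{\varepsilon k\sqrt{B_0}}.\tag{11}$$
If $t>1$, then $E<2$ and $tB_0=O(Kr\sqrt{B_0}/\varepsilon)=O(Kr/\varepsilon^2)$. So $t\le m/B_0$ in all cases, provided $C$ is large.

For $B\in\mathcal B$ with $B\le B_0$, we have $t_B^2\ge1/(B_0E)\ge t^2/2$. Both numbers are powers of two, so $t_B\ge t$. Define
$$s_l=\min\Big\{\frac{B_0}{2^l},\ \min_{B\in\mathcal B,\ B\le B_0}\frac{t_B}t\max\Big\{1,\frac B{2^l}\Big\}\Big\}.$$
Then $s_H=1$ and $s_{l-1}/s_l\in\{1,2\}$. Use blocked hashing with $t$ layers, block size $B_0$ and the corresponding vector $u$.

For $B=2^l\in\mathcal B$ with $B\le B_0$, a column meets $ts_l\le t_B$ blocks of size $B$. If $\mathcal B$ contains a size above $B_0$, then $B_0E>1$ and $t=1$, so a column meets only one block of that size. Thus all locality constraints hold.

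Summing one geometric series for each term in the definition of $s_l$ gives
$$\sum_l2^{-l}s_l^{-2}\le\frac2{B_0}+3t^2\mathcal E\le\frac8{B_0}.$$
By Lemma 14, the second part of Lemma 6 applies, with $N=m/B_0$ and $F=r/\sqrt{B_0}$. The bound (4) remains valid for this $F$. For $C\ge K^2$ we have $\frac Nr(y_*/N)^2\le1$ and $(y_*/N)^2\le\varepsilon^2B_0$. Together with (11), this bounds every term of (2) by
$$\frac\varepsilon K\,(\varepsilon^2B_{\max})^{(i-1)/r}\max\Big\{1,\frac{\min\{i,k\}}\chi\Big\}\le\frac\varepsilon K.$$
The last inequality is immediate if $\chi=k$. Otherwise it follows from $i\,e^{-(i-1)/(\chi-1)}\le\chi$. Markov's inequality completes the proof. ∎

*Proof of Theorem 5(b).* Lemma 10 gives an admissible $v$ that meets at most $t_B$ blocks of size $B$, for every $B\in\mathcal B$. For rows $a,a'$, define
$$M_{aa'}=\mathbb Ev_a^2v_{a'}^2,\qquad f_{aa'}=\sum_{B\in\mathcal B}\frac1{Bt_B}\,\mathbf 1[a,a'\text{ lie in the same block of size }B].$$
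For each $B$, the fourth powers of the norms of the blocks of $v$ sum to at least $\|v\|^4/t_B$. Hence $\sum_{a,a'}M_{aa'}f_{aa'}\ge\mathcal E/16$. On the other hand,
$$\sum_{a,a'}f_{aa'}^2=m\sum_{B,B'\in\mathcal B}\sqrt{\frac{\min\{B,B'\}}{\max\{B,B'\}}}\cdot\frac1{\sqrt B\,t_B}\cdot\frac1{\sqrt{B'}\,t_{B'}}\le6m\mathcal E,$$
because $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle v,v'\rangle^4\ge\sum_{a,a'}M_{aa'}^2=\Omega(\mathcal E/m).$$

Since $\mathcal E\le2$, we may assume $k\le r/\varepsilon$. Apply Theorem 9(i) with $\pi=1$, $p=4$, $J=\lfloor\sqrt{\eta r/8}\rfloor$ and $g=\lfloor k/J\rfloor\ge k/\sqrt r$. Its hypothesis holds because $\lambda\le2L+\ln r\le\eta r/8$. Combining it with (10) gives
$$\frac{k^2}r\cdot\frac{\mathcal E}m=O\Big(\frac{\varepsilon^4k^4}{r^4}\Big),$$
which is the claimed bound. ∎
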